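\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Property}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\ddiff}{\mathbf{d}}
\newcommand{\ima}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Un}{U\langle n\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bs}{\mathbf{s}}

\title{A Cutoff at Time $2\log n$ for the Existence of Matrix Models on the Unitary Dual Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\tableofcontents

\begin{abstract}
Ulrich showed that the $n^2$ blocks of a Brownian motion on $U(nd)$ converge, as $d\to\infty$, to a free L\'evy process on the dual group $\Un$. This process can be started from any tracial state. Since Connes' embedding problem has a negative answer, for $n\geq2$ some of these initial states are not limits of matrices. We ask how long the process must run before its law becomes such a limit.

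We prove that the answer, for the worst initial trace, is $2\log n+O(1)$. If $t\geq 2\log n+40$, then for every initial trace the law at time $t$ is a strong limit of blocks of unitary matrices, and its $C^*$-algebra is isomorphic to that of the free Haar trace. If $t\leq 2\log n-C$, with $C$ an absolute constant, both conclusions fail for a suitable initial trace. The same threshold, expressed through the first moment, holds for the blocks of every freely infinitely divisible unitary. The main tool is a free transport argument whose estimates are uniform in $n$.
\end{abstract}

\section{Ulrich's result about the Brownian motion on the Unitary Dual Group}

Throughout, $n\geq2$, and $(\cM,\tau)$ denotes a von Neumann algebra with a faithful normal tracial state. For $X\in M_n(\cM)$ we put $\Tr X=\sum_aX_{aa}\in\cM$ and $\tau_n(X)=\frac1n\tau(\Tr X)$. The matrix units of $M_n(\mathbb C)$ are $e_{ab}$, the normalized trace of a complex matrix is $\tr$, and $\ima^2=-1$.

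The unitary dual group $\Un$ is the universal $*$-algebra generated by the entries $u_{ab}$ of an $n\times n$ unitary matrix. By a \emph{trace} we mean a tracial state.

\begin{defi}
The \emph{law} of a unitary $X\in M_n(\cM)$ is the trace on $\Un$ obtained by sending $u_{ab}$ to $X_{ab}$ and applying $\tau$. Every trace $\chi$ is a law, by the GNS construction. We write $C^*(\chi)$ for the $C^*$-algebra generated by the $X_{ab}$, with its faithful trace; it depends only on $\chi$. If $X$ and $Y$ have laws $\chi$ and $\psi$, and the entries of $X$ are $*$-free from those of $Y$, the law of $XY$ is the \emph{free convolution} $\chi\star\psi$.
\end{defi}

\begin{defi}
For a probability measure $\mu$ on the unit circle $\mathbb T$, we denote by $\phi_\mu$ the law of a unitary of $M_n(\cM)$ which has spectral distribution $\mu$ and is $*$-free from $M_n(\mathbb C)$. When $\mu$ is uniform, $\phi_\mu$ is the \emph{free Haar trace} $h$.
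\end{defi}

These traces were studied by C\'ebron and Ulrich \cite{CU}. The algebra $C^*(h)$ is the reduced Brown algebra of McClanahan \cite{McC}, and its weak closure is a free group factor \cite{Dyk}. We need the following known facts, in which $\kappa_q$ denotes the free cumulants.

\begin{prop}\label{known}
Let $\cN,\cA\subset\cM$ be free subalgebras, and let $\mathcal C\subset M_n(\cN)$ be a subalgebra which is free from $M_n(\mathbb C)$.
\begin{enumerate}
\item For $C^1,\ldots,C^q\in\mathcal C$,
$$\kappa_q\big(C^1_{a_1b_1},\ldots,C^q_{a_qb_q}\big)=n^{1-q}\,\kappa_q(C^1,\ldots,C^q)\,\delta_{b_1a_2}\delta_{b_2a_3}\cdots\delta_{b_qa_1}.$$
\item $\mathcal C$ is free from $M_n(\cA)$.
\item $h\star\psi=h$ for every trace $\psi$.
\end{enumerate}
\end{prop}
\begin{proof}
The first item is \cite[Theorem 14.18]{NS} and the third is in \cite[Section 2]{CU}. For the second, take an alternating product of centred elements. Split each factor from $M_n(\cA)$ into a traceless scalar matrix and a matrix with centred entries, and expand. An alternating product of centred elements of $\mathcal C$ and traceless scalar matrices, containing at least one of the former, is orthogonal to $M_n(\mathbb C)$ and so has centred entries. Each term therefore has trace zero, by the freeness of $\cN$ and $\cA$.
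\end{proof}

Let $\nu_t$ be the distribution of Biane's free unitary Brownian motion \cite{Bia}; its first moment is $e^{-t/2}$. Ulrich \cite{Ulr} proved that the $d\times d$ blocks of the Brownian motion $(U^{(nd)}_t)_{t\geq0}$ on $U(nd)$, started from the identity, converge to the entries of a free L\'evy process $(\Psi_t)_{t\geq0}$. He proposed this process as the Brownian motion on $\Un$. As a matrix, $\Psi$ is a free unitary Brownian motion which is free from $M_n(\mathbb C)$ \cite[Section 4]{CU}. The law of $\Psi_t$ is thus $\phi_t:=\phi_{\nu_t}$.

The limit process admits initial conditions that the matrix processes cannot approximate. Let $V$ be a unitary with an arbitrary law $\psi$, whose entries are free from those of $\Psi$. Then $\Psi_tV$ is the Brownian motion started from $\psi$, and its law is $\phi_t\star\psi$. By the theorem of Ji, Natarajan, Vidick, Wright and Yuen \cite{MIP}, $\psi$ need not be a limit of matrices. Does $\phi_t\star\psi$ become one, and at what time? The convergence of $\phi_t\star\psi$ to $h$ as $t\to\infty$ does not decide this at any finite time.

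\section{Matrix models and the cutoff time}

For $P\in\Un$ and $X\in U(nd)$, we write $P(X)\in M_d(\mathbb C)$ for the value of $P$ on the blocks of $X$.

\begin{defi}
A trace $\chi$ on $\Un$
\begin{itemize}
\item has a \emph{matrix model} if there are random matrices $X_d\in U(nd)$ such that $\mathbb E\tr P(X_d)\to\chi(P)$ for all $P$;
\item has a \emph{strong matrix model} if the $X_d$ can be chosen deterministic, with in addition $\|P(X_d)\|\to\|P\|_{C^*(\chi)}$ for all $P$;
\item is \emph{of Haar type} if there is a trace-preserving $*$-isomorphism from $C^*(\chi)$ onto $C^*(h)$.
\end{itemize}
\end{defi}

\begin{thm}[Main Theorem]\label{main}
There is a constant $\eta>0$ such that, for every $n\geq2$:
\begin{enumerate}
\item If $t\geq2\log n+40$, then for every trace $\psi$ on $\Un$ the trace $\phi_t\star\psi$ is of Haar type and has a strong matrix model.
\item There is a trace $\psi'$ such that $\phi_t\star\psi'$ has no matrix model for $0\leq t\leq\log(1+\eta^2n^2)$.
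\item Let $\psi''$ be the law of a matrix equal to $I_n$ or $-I_n$ with probability $1/2$ each. For $0\leq t<2\log n-2\log3$, the algebra $C^*(\phi_t\star\psi'')$ contains a nontrivial projection and is not isomorphic to $C^*(h)$.
\end{enumerate}
\end{thm}

Thus the existence of matrix models and the isomorphism with $C^*(h)$ both set in, for the worst initial trace, in a window of bounded width around $2\log n$. Only the second item uses \cite{MIP}. The initial condition matters. Indeed, $\phi_t$ itself is of Haar type as soon as $t\geq4$, because $\nu_t$ then has full support and no atom \cite{Bia2}, so that a homeomorphism of $\mathbb T$ carries it to the uniform measure.

The first item extends Ulrich's limit theorem to all tracial initial conditions, after a delay.

\begin{cor}\label{process}
Let $\psi$ be a trace, let $\Psi_tV$ be the Brownian motion started from $\psi$, and let $T\geq2\log n+40$. There are deterministic $X_d\in U(nd)$ such that the blocks of $(U^{(nd)}_tX_d)_{t\geq0}$ converge in joint $*$-moments to the entries of $(\Psi_{T+t}V)_{t\geq0}$.
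\end{cor}

Theorem \ref{main} is the case $\mu=\nu_t$ of the following statement, which also covers the free L\'evy processes constructed in \cite[Proposition 4.3]{CU}.

\begin{thm}\label{general}
Let $n\geq2$, let $\mu$ be a probability measure on $\mathbb T$, and put $m_k=\int\zeta^k\,\ddiff\mu(\zeta)$.
\begin{enumerate}
\item Assume that
\begin{equation}\label{hyp}
\varepsilon:=\sum_{k\neq0}2^{18|k|}\,|m_k|\leq\frac{1}{128\,n}.
\end{equation}
Then for every trace $\psi$, the trace $\phi_\mu\star\psi$ is of Haar type and has a strong matrix model. Condition \eqref{hyp} holds whenever $\mu$ is $\boxtimes$-infinitely divisible and $n|m_1|\leq e^{-20}$.
\item If $\eta\,n|m_1|\geq\sqrt{1-|m_1|^2}$, then $\phi_\mu\star\psi'$ has no matrix model. Here $\eta>0$ is an absolute constant and the trace $\psi'$ depends only on $n$.
\item If $n|m_1|>3$, then $C^*(\phi_\mu\star\psi'')$ contains a nontrivial projection and is not isomorphic to $C^*(h)$.
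\end{enumerate}
\end{thm}

Let us compare this with earlier work. The matrix models of \cite{Ulr,CU,Gil} concern processes started from the identity, and the Haar trace. Cutoffs in total variation are known for the Brownian motion on $SU(n)$, also at time $2\log n$ \cite{Mel}, and on the free unitary quantum group \cite{Del}. It is known that a law without matrix models can keep that property under a free semicircular perturbation; see \cite[Section 1.1]{Jek}. The examples on free entropy presented in \cite{Jek} also use a structure which survives for a time logarithmic in the number of variables, as our lower bounds do.

The substance of the theorem is the matching upper bound. The closest results are the free transport theorems of Guionnet and Shlyakhtenko \cite{GS} and their extensions \cite{DGS,JLS}. They give isomorphisms for self-adjoint tuples whose law is described by a nearly quadratic, or suitably convex, potential. Here no potential is given, nothing is assumed about $\psi$, and any unbounded loss in $n$ would destroy the bounded window.

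We borrow three ideas. Transport along a path of laws goes back to Moser \cite{Mos}, and was used in free probability in \cite{DGS,JLS}. Lemma \ref{SD} computes a liberation gradient in the sense of Voiculescu \cite{Voi}. Equations of that kind were solved perturbatively by Collins, Guionnet and Maurel-Segala \cite{CGM}. What we add is an expansion of conditional expectations in planar diagrams, together with a bound on their operator norm in which a closed sum over matrix indices costs a factor $n$ only if it contains the process and its adjoint equally often.

\section{Estimates on planar diagrams}

In this section and the next we fix a trace $\psi$ and a measure $\mu$ satisfying \eqref{hyp}.

\subsection{Notations}

Let $V\in M_n(\cA)$ have law $\psi$, let $Z\in M_n(\cN)$ be a Haar unitary free from $M_n(\mathbb C)$, and let $\cM=\cN*\cA$. For $s\in[0,1]$ and $\zeta\in\mathbb T$, put
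$$\rho_s(\zeta)=1+s\sum_{k\neq0}m_k\zeta^{-k},\qquad G(\zeta)=\sum_{k\neq0}\frac{\ima m_k}{k}\zeta^{-k},\qquad \Phi_s(\zeta)=\zeta e^{\ima sG(\zeta)}.$$
The function $G$ is real, and $\Phi_s$ is a diffeomorphism of $\mathbb T$ with angular derivative $\rho_s>0$. Hence the distribution of $U_s=\Phi_s^{-1}(Z)$ has density $\rho_s$. In particular
\begin{equation}\label{small}
|\tau_n(U_s^k)|=s|m_k|\leq1/n\qquad(k\neq0).
\end{equation}
Set $W_s=U_sV$. Then $W_0$ has law $h$ and $W_1$ has law $\phi_\mu\star\psi$. We denote by $B_s$ the $C^*$-algebra generated by the entries of $W_s$, and by $E_s$ the trace-preserving conditional expectation of $\cM$ onto $B_s''$. On matrices, $E_s$ acts entrywise.

The path $U_s$ is $C^1$ in norm. Differentiating $\Phi_s(U_s)=Z$ gives $\dot U_s=-\ima(G/\rho_s)(U_s)U_s$. If we write $-G/\rho_s=\sum_{k}b_k(s)\zeta^k$, we obtain
\begin{equation}\label{velocity}
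\dot W_s=\ima\sum_{k\in\mathbb Z}b_k(s)(W_sV^*)^kW_s,\qquad \dot W_s^*=-\ima\sum_{k\in\mathbb Z}b_k(s)W_s^*(W_sV^*)^k.
\end{equation}
Expanding $1/\rho_s$ in a geometric series shows that the $b_k$ are continuous and that
\begin{equation}\label{bk}
\sum_{k\in\mathbb Z}2^{18|k|}\|b_k\|_\infty\leq\frac{\varepsilon}{1-\varepsilon}\leq2\varepsilon.
\end{equation}

We write $\#\sigma$ for the number of cycles of a permutation $\sigma$ of a finite set $I$, and $|\sigma|=|I|-\#\sigma$. A noncrossing partition is identified with the permutation whose cycles are its blocks in increasing order. If the group generated by $\sigma$ and $\gamma$ has $o$ orbits, Euler's formula gives
\begin{equation}\label{euler}
\#\sigma+\#\gamma+\#(\sigma^{-1}\gamma)\leq|I|+2o.
\end{equation}
The difference between the two sides is twice the total genus of the bipartite map with edge set $I$ and vertex rotations $\sigma$ and $\gamma^{-1}$ \cite[Chapter 1]{LZ}. We call $(\sigma,\gamma)$ \emph{planar} if equality holds. Any two noncrossing partitions form a planar pair: place $I$ on a line, and draw the blocks of $\sigma$ as stars above the line and those of $\gamma$ as stars below it.

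For matrices $X_p\in M_n(\cM)$, $p\in I$, we define
$$\langle\sigma,\gamma;X\rangle=\sum_{i\in\{1,\ldots,n\}^I}\ \prod_{\substack{(p_1\cdots p_r)\\ \text{cycle of }\gamma}}\tau\Big((X_{p_1})_{i_{p_1}i_{\sigma(p_1)}}\cdots(X_{p_r})_{i_{p_r}i_{\sigma(p_r)}}\Big).$$
So $\sigma$ says how the matrix indices are contracted, and $\gamma$ says how the entries are grouped under $\tau$.

\subsection{Closed diagrams}

\begin{lm}\label{planar}
If $(\sigma,\gamma)$ is planar and the $X_p$ are contractions, then $|\langle\sigma,\gamma;X\rangle|\leq n^{\#\sigma}$.
\end{lm}
\begin{proof}
Both sides factorize over the orbits, and each orbit is planar. We may thus assume that there is one orbit.

If $\#\sigma>1$, there is $p$ such that $\sigma(p)$ and $\gamma(p)$ lie in different cycles of $\sigma$. Replace $\sigma$ by $(\sigma(p)\ \gamma(p))\,\sigma$. This merges the two cycles and preserves the cyclic order on each of them. It also multiplies $\sigma^{-1}\gamma$ by a transposition which splits off the fixed point $p$. The new pair is therefore planar, with one orbit. We repeat this until $\sigma$ is a single cycle, and then do the same with $\gamma$. At the end, equality in \eqref{euler} reads $\#(\sigma^{-1}\gamma)=|I|$, so the two cycles are equal.

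Number the elements of $I$ along this common cycle. All cycles of the original $\sigma$ and $\gamma$ are then increasing. In $M_n(\mathbb C)^{\otimes\#\sigma}\otimes\cM^{\otimes\#\gamma}$, let $\widehat X_p$ be $X_p$ acting on the two tensor factors indexed by the cycles containing $p$. Then
$$\langle\sigma,\gamma;X\rangle=\big(\Tr^{\otimes\#\sigma}\otimes\tau^{\otimes\#\gamma}\big)\big(\widehat X_1\cdots\widehat X_{|I|}\big).$$
This is a positive functional of norm $n^{\#\sigma}$ applied to a contraction.
\end{proof}

We now use words in four letters $w,w^*,v,v^*$, which stand for $W_s,W_s^*,V,V^*$. A set of positions is \emph{neutral} if it carries as many letters $w$ as letters $w^*$. The next lemma is the source of all our uniformity in $n$. For traces of powers under $h$, the same power counting appears in \cite{Bar}.

\begin{lm}\label{loops}
Take a word of length $m$ and two noncrossing partitions $\sigma,\gamma$ of $\{1,\ldots,m\}$. Let $X_p$ be the matrix represented by the $p$-th letter, the parameter $s$ being constant on each block of $\gamma$. If $\sigma$ has $\nu$ neutral blocks, then
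$$|\langle\sigma,\gamma;X\rangle|\leq64^m\,n^{\nu}.$$
\end{lm}
\begin{proof}
Write $W_s=U_sV$ and $W_s^*=V^*U_s^*$. Accordingly, replace each position carrying $w$ or $w^*$ by two adjacent positions lying in the same blocks. The value is unchanged and the partitions remain noncrossing, so we keep the notation $\sigma,\gamma,X$. Let $S$ be the set of positions carrying $U_s$ or $U_s^*$. We have $|S|\leq m$.

\textbf{Integration of the $U_s$.} When $\{a_p\}$ is free from $\{b_p\}$, we have
$$\tau(a_1b_1\cdots a_rb_r)=\sum_{\pi\in NC(r)}\kappa_\pi[a_1,\ldots,a_r]\,\tau_{K(\pi)}[b_1,\ldots,b_r],$$
where $K(\pi)=\pi^{-1}(1\,2\cdots r)$ has $1+|\pi|$ blocks \cite[Theorem 14.4]{NS}. We apply this in each block of $\gamma$, with $b_p=1$ for $p\in S$ and $a_p=1$ for $p\notin S$. We get a sum over the partitions $\pi$ which refine $\gamma$, are noncrossing, and have a singleton at each point outside $S$. There are at most $4^{|S|}$ of them.

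By Property \ref{known}, the cumulants contribute $n^{-|\pi|}\kappa_\pi\prod_{p\in S}\delta_{i_{\pi(p)}i_{\sigma(p)}}$. Here $\kappa_\pi$ is the product, over the blocks contained in $S$, of the corresponding cumulants of $U_s$ and $U_s^*$. Put $Y_p=I_n$ for $p\in S$ and $Y_p=X_p$ otherwise. In both cases $Y_p$ now appears through its entry $(i_{\pi(p)},i_{\sigma(p)})$. Taking $i\circ\pi$ as the new summation index gives
\begin{equation}\label{integrated}
\langle\sigma,\gamma;X\rangle=\sum_\pi n^{-|\pi|}\,\kappa_\pi\,\langle\pi^{-1}\sigma,\pi^{-1}\gamma;Y\rangle.
\end{equation}

\textbf{The new pairs are planar.} Write $\pi^{-1}$ as a product of $|\pi|$ transpositions, and apply them one at a time to both permutations. Since $\#(\pi^{-1}\gamma)=\#\gamma+|\pi|$, each step $(\alpha,\beta)\mapsto(\theta\alpha,\theta\beta)$ splits a cycle of $\beta$. It leaves $\alpha^{-1}\beta$ unchanged. The old orbits are those of the group generated by $\theta\alpha$, $\theta\beta$ and $\theta$.

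If $\theta$ merges two cycles of $\alpha$, the orbits are thus unchanged, and so are both sides of \eqref{euler}. If $\theta$ splits a cycle of $\alpha$, the left side grows by $2$ and the right side by at most $2$. In both cases equality persists.

\textbf{Counting the powers of $n$.} By Lemma \ref{planar}, the term of $\pi$ in \eqref{integrated} has modulus at most $|\kappa_\pi|\,n^{\#(\pi^{-1}\sigma)-|\pi|}$. A cumulant of order $q$ is a sum of at most $4^q$ products of moments, with M\"obius coefficients of modulus at most $4^q$. A block of size $q$ thus contributes at most $16^q$ to $|\kappa_\pi|$. If it carries different numbers of $U_s$ and $U_s^*$, each product contains a moment of nonzero order, and \eqref{small} improves the bound to $16^q/n$.

Consider an orbit of the group generated by $\pi$ and $\sigma$, made of $L$ blocks of $\sigma$. By \eqref{euler} applied to $(\pi,\sigma)$, it contributes at most $2-L$ to $\#(\pi^{-1}\sigma)-|\pi|$. A factor $n$ can thus occur only when $L=1$. If that single block of $\sigma$ is not neutral, some block of $\pi$ inside it carries different numbers of $U_s$ and $U_s^*$, and this cancels the factor $n$. Each term of \eqref{integrated} is therefore at most $16^{|S|}n^\nu$.
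\end{proof}

\subsection{Series of diagrams}

\begin{defi}
A \emph{diagram} $D$ of length $|D|=m$ consists of a word of length $m$ and two noncrossing partitions $\sigma,\gamma$ of $\{0,1,\ldots,m\}$, with $\sigma(0)\neq0$. The point $0$ carries no letter.
\begin{itemize}
\item The blocks of $\sigma$ not containing $0$ are the \emph{loops}. The number of neutral loops is $\nu(D)$.
\item The blocks of $\gamma$ not containing $0$ are the \emph{cells}. Each cell is given a label $l\in\{1,2,\ldots\}$.
\item The positions $p\geq1$ in the block of $\gamma$ containing $0$ are \emph{exposed}. The diagram is \emph{adapted} if they all carry $w$ or $w^*$.
\end{itemize}
\end{defi}

Take parameters $s$ and $\bs=(s_1,s_2,\ldots)$ in $[0,1]$. Let $X_p$ be the matrix represented by the $p$-th letter, with parameter $s$ if $p$ is exposed, and $s_l$ if $p$ is in a cell labelled $l$. The \emph{value} of $D$ is the element of $M_n(\cM)$ given by
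\begin{equation}\label{value}
D(s;\bs)=\sum_{i_0,\ldots,i_m}e_{i_{\sigma(0)}i_0}\otimes\prod_{p\text{ exposed}}(X_p)_{i_pi_{\sigma(p)}}\prod_{c\text{ cell}}\tau\Big(\prod_{p\in c}(X_p)_{i_pi_{\sigma(p)}}\Big),
\end{equation}
where products are taken in increasing order. If $D$ is adapted, its value lies in $M_n(B_s)$. A word is identified with the diagram in which $\sigma$ and $\gamma$ have one block each; its value is the product of the matrices.

\begin{lm}\label{norm}
For every diagram, $\|D(s;\bs)\|\leq64^{|D|}n^{\nu(D)}$.
\end{lm}
\begin{proof}
Let $A=D(s;\bs)$. Then $A^*$ is the value of the mirror image of $D$, with each letter replaced by its adjoint. A product of values is the value of the concatenated diagram, in which the blocks containing $0$ are merged. Applying $n\tau_n$ amounts to deleting the point $0$. Hence $n\tau_n((AA^*)^q)$ is of the form treated in Lemma \ref{loops}, with $2q|D|$ letters and at most $2q\nu(D)+1$ neutral blocks. We take $2q$-th roots and let $q\to\infty$.
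\end{proof}

A \emph{series of order $k$} is a formal sum $F=\sum_Dc_DD$, where the labels are at most $k$ and the $c_D$ are continuous functions of $(s_1,\ldots,s_k)\in[0,1]^k$. It is adapted if all its diagrams are. We put
$$\|F\|_R=\sum_D\|c_D\|_\infty\,R^{|D|}\,n^{\nu(D)}.$$
By Lemma \ref{norm}, if $\|F\|_{64}<\infty$, the value $F(s;\bs)=\sum c_D(\bs)D(s;\bs)$ converges uniformly. It is continuous and has norm at most $\|F\|_{64}$.

We can \emph{substitute} a diagram $D'$ at an exposed position $p$ of $D$. The letter at $p$ is replaced by the word of $D'$. In each of the two partitions, the letters of $D'$ which were in the block of $0$ join the former block of $p$, and the other blocks are kept. The partitions remain noncrossing. The new value is \eqref{value} with $X_p$ replaced by $D'(s;\bs)$.

Let $F$ be an adapted series and $Y=(Y^+,Y^-)$ a pair of series. We define $\partial_YF$ by summing, over the exposed positions of each diagram of $F$, the result of substituting $Y^+$ for a letter $w$ or $Y^-$ for a letter $w^*$. If $Y^+$ and $Y^-$ are adapted, so is $\partial_YF$.

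\begin{lm}\label{derivation}
If $\|Y^\pm\|_{128}\leq8/n$ and $64\leq R'<R\leq128$, then
$$\|\partial_YF\|_{R'}\leq\frac{8}{R-R'}\,\|F\|_R.$$
\end{lm}
\begin{proof}
A substitution produces a diagram of length $|D|+|D'|-1$. Only the loop through $p$, if there is one, can change its neutrality. So there are at most $\nu(D)+\nu(D')+1$ neutral loops, and
$$\|\partial_YD\|_{R'}\leq8\,|D|\,R'^{\,|D|-1}n^{\nu(D)}.$$
We conclude with the inequality $mR'^{\,m-1}(R-R')\leq R^m$.
\end{proof}

\section{Conditional expectation and transport}

The velocity \eqref{velocity} involves $V$, whose entries need not belong to $B_s$. We now show that its conditional expectation is the value of a small adapted series.

\subsection{An integration by parts formula}

Fix $s$. We put $\xi_s=s\sum_{k\neq0}\sgn(k)\,m_kU_s^{-k}$ and
\begin{equation}\label{J}
J_s=n\Tr(V^*\xi_sV-\xi_s)=ns\sum_{k\neq0}\sgn(k)\,m_k\Tr\Big((V^*W_s)^{-k}-(W_sV^*)^{-k}\Big).
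\end{equation}

\begin{lm}\label{SD}
Take a word of length $a$ which begins with $v$ or $v^*$. Let $q_p$ be an entry of the matrix represented by its $p$-th letter. Put $\chi_p=1$ if this letter is $v$ or $v^*$, and $\chi_p=0$ otherwise or if $p>a$. Then
$$E_s(q_1\cdots q_a)=E_s(J_sq_1\cdots q_a)+\sum_{r=1}^a(\chi_r-\chi_{r+1})\,\tau(q_1\cdots q_r)\,E_s(q_{r+1}\cdots q_a).$$
\end{lm}
\begin{proof}
We omit the index $s$. By Property \ref{known}, $U$ is $*$-free from $M_n(\cA)$. On the algebraic free product of $\mathbb C[U,U^{-1}]$ and $M_n(\cA)$, define two derivations with values in its tensor square. Both vanish on $M_n(\cA)$, and
$$\delta U=U\otimes1,\quad\delta U^{-1}=-1\otimes U^{-1},\qquad\delta'U=1\otimes U,\quad\delta'U^{-1}=-U^{-1}\otimes1.$$
We claim that for every $P$ in this algebra,
\begin{equation}\label{ibp}
\tau_n(\xi P)=(\tau_n\otimes\tau_n)(\delta P)=(\tau_n\otimes\tau_n)(\delta'P).
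\end{equation}
Write $c_l=\tau_n(U^l)$. Then $\tau_n(\xi U^k)=\sum_{l\geq1}c_lc_{k-l}-\sum_{l\geq k+1}c_lc_{k-l}$. This equals $\sum_{l=1}^kc_lc_{k-l}$ for $k\geq0$ and $-\sum_{l=k+1}^0c_lc_{k-l}$ for $k<0$, which proves \eqref{ibp} for $P=U^k$. If $P\in M_n(\cA)$, or if $P$ is an alternating product of at least two centred elements, all three terms vanish by freeness. These elements span the algebra, so the claim holds.

Let $Q=q_1\cdots q_a$ and $t_p=\tau(q_1\cdots q_p)\,\tau(q_{p+1}\cdots q_a)$. We regard an entry $X_{bc}$ as the matrix $I_n\otimes X_{bc}=\sum_ie_{ib}Xe_{ci}$. Applying \eqref{ibp} to $VQV^*$ with $\delta$, and to $Q$ with $\delta'$, we get
$$n^2\tau_n(\xi VQV^*)=\sum_{p:\,w}t_p-\sum_{p:\,w^*}t_{p-1},\qquad n^2\tau_n(\xi Q)=\sum_{p:\,w}t_{p-1}-\sum_{p:\,w^*}t_p,$$
where each sum runs over the positions carrying the indicated letter. For instance, if $Q=Q'W_{bc}Q''$, the contribution of this position to $(\tau_n\otimes\tau_n)(\delta(VQV^*))$ is
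$$\sum_i\tau_n(VQ'e_{ib}U)\,\tau_n(Ve_{ci}Q''V^*)=n^{-2}\,\tau(Q'W_{bc})\,\tau(Q'').$$
The other three cases are computed in the same way. We subtract the two identities and use $t_0=t_a$:
$$\tau(JQ)=\sum_p(1-\chi_p)(t_p-t_{p-1})=\sum_p\chi_p(t_{p-1}-t_p)=\tau(Q)-\sum_{r=1}^a(\chi_r-\chi_{r+1})\,t_r.$$
Finally we apply this to $Qy$, where $y$ is any product of entries of $W$ and $W^*$. The new positions have $\chi_p=0$, so both sides of the stated formula have the same trace against $y$. Such $y$ span a weakly dense subspace of $B_s''$.
\end{proof}

\subsection{Expansion of the conditional expectation}

\begin{lm}\label{expansion}
Let $F$ be a series of order $k\geq1$ with $\|F\|_{512}<\infty$. There is an adapted series $\widetilde F$ of order $k$ such that
$$\|\widetilde F\|_{128}\leq\|F\|_{512}\qquad\text{and}\qquad\widetilde F(s_k;\bs)=E_{s_k}\big[F(s_k;\bs)\big].$$
\end{lm}
\begin{proof}
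Given $D$, list its exposed positions from the first exposed $v$ or $v^*$ onwards as $p_1<\cdots<p_a$, and put $a(D)=a$. For an adapted diagram we put $a(D)=0$. We use the auxiliary norm
$$N(F)=\sum_D\|c_D\|_\infty\,128^{|D|}\,4^{a(D)}\,n^{\nu(D)},\qquad\|F\|_{128}\leq N(F)\leq\|F\|_{512}.$$

Let $D$ be a diagram which is not adapted, and take $s=s_k$. In \eqref{value}, the exposed entries before $p_1$ lie in $B_s$ and can be taken out of $E_s$. We apply Lemma \ref{SD} to the remaining ones. Its coefficients do not depend on the matrix indices. We thus obtain a series $\mathcal TD$ whose value at $s=s_k$ has the same conditional expectation as that of $D$. Its terms are of two kinds.

\textbf{A loop is inserted.} Each trace in \eqref{J}, with exponent $-l$ say, inserts $2|l|$ consecutive exposed letters just before $p_1$. They form a new loop, which is not neutral. Both partitions remain noncrossing, $\nu$ is unchanged, and $a$ grows by at most $2|l|$. Since $512^2=2^{18}$, these terms have total norm at most $2n\varepsilon N(D)\leq N(D)/64$.

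\textbf{A cell is created.} The positions $p_1,\ldots,p_r$ become a cell with label $k$, and the coefficient has modulus at most $1$. These positions were consecutive in their block, so $\gamma$ remains noncrossing. The length and $\nu$ are unchanged, and $a$ drops by at least $r$. These terms have total norm at most $\sum_{r\geq1}4^{-r}N(D)=N(D)/3$.

Hence $N(\mathcal TD)\leq N(D)/2$. Put $\mathcal TD=D$ for adapted $D$, and extend $\mathcal T$ linearly. Then $\mathcal T$ does not increase $N$, and the non-adapted part of $\mathcal T^qF$ has norm at most $2^{-q}N(F)$. So $\mathcal T^qF$ converges for $N$ to an adapted series $\widetilde F$ with $N(\widetilde F)\leq N(F)$. By Lemma \ref{norm} the values converge in operator norm, which gives the required identity.
\end{proof}

\subsection{The isomorphism}

\begin{lm}\label{iso}
There is a trace-preserving $*$-isomorphism from $B_0$ onto $B_1$. In other words, $\phi_\mu\star\psi$ is of Haar type.
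\end{lm}
\begin{proof}
With the convention $(wv^*)^{-1}=vw^*$, define series of order $k$ by
$$Y_k^+=\ima\sum_{l\in\mathbb Z}b_l(s_k)\,(wv^*)^lw,\qquad Y_k^-=-\ima\sum_{l\in\mathbb Z}b_l(s_k)\,w^*(wv^*)^l.$$
By \eqref{velocity}, their values at $s=s_k$ are $\dot W_s$ and $\dot W_s^*$. By \eqref{bk} and \eqref{hyp},
$$\|Y_k^\pm\|_{512}\leq1024\,\varepsilon\leq8/n.$$
Lemma \ref{expansion} gives adapted series $\widetilde Y_k^\pm$ with $\|\widetilde Y_k^\pm\|_{128}\leq8/n$. Put
$$F_0=w,\qquad F_k=\partial_{\widetilde Y_k}F_{k-1}.$$
Then $F_k$ is adapted and of order $k$. We apply Lemma \ref{derivation} $k$ times, lowering $R$ from $128$ to $96$ in equal steps, as in the Cauchy--Kovalevskaya theorem. This gives
\begin{equation}\label{Fk}
\|F_k\|_{96}\leq128\,(k/4)^k\leq128\,k!\,(e/4)^k.
\end{equation}

The value of $F_k$ depends on $s$ only through the exposed letters. Its termwise derivative in $s$ is thus the value of $\partial_{Y_{k+1}}F_k$ at $s_{k+1}=s$. By Lemma \ref{derivation} with $R=96$ and $R'=64$, the differentiated series converges uniformly. So $\partial_sF_k(s;\bs)$ exists, is jointly continuous, and has norm at most $\|F_k\|_{96}/4$. In each of its terms, the exposed entries which are not differentiated lie in $B_s$. Applying $E_s$ therefore replaces $Y_{k+1}$ by $\widetilde Y_{k+1}$:
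\begin{equation}\label{key}
E_s\big[\partial_sF_k(s;s_1,\ldots,s_k)\big]=F_{k+1}(s;s_1,\ldots,s_k,s).
\end{equation}

For $c\in\{0,1\}$, write $\int_{(k)}$ for the oriented iterated integral $\int_c^s\ddiff s_k\int_c^{s_k}\ddiff s_{k-1}\cdots\int_c^{s_2}\ddiff s_1$, with no integration when $k=0$. Define
$$X^c(s)=\sum_{k\geq0}(-1)^k\int_{(k)}F_k(s;s_1,\ldots,s_k).$$
The $k$-th domain has volume at most $1/k!$, so the series converges by \eqref{Fk}. We have $X^c(s)\in M_n(B_s)$ and $X^c(c)=W_c$. The derivative of the $k$-th integral is $A_k+C_k$, where $C_0=0$ and
$$A_k=\int_{(k)}\partial_sF_k(s;s_1,\ldots,s_k),\qquad C_k=\int_{(k-1)}F_k(s;s_1,\ldots,s_{k-1},s).$$
These terms are uniformly $O((k+1)(e/4)^k)$, so $X^c$ is $C^1$ in norm. We have $E_sC_k=C_k$, and $E_sA_k=C_{k+1}$ by \eqref{key}. The alternating sum telescopes, and
$$E_s\big[\dot X^c(s)\big]=0.$$

Now take a $*$-monomial in the entries of $X^0(s)$ and $X^1(s)$. The derivative of its trace is a sum of terms $\tau(b\,\dot x\,b')$ with $b,b'\in B_s$ and $E_s\dot x=0$, so it vanishes. The joint $*$-distribution of the entries of $(X^0(s),X^1(s))$ is thus independent of $s$. At $s=0$ these entries lie in $B_0$ and include those of $W_0$, so they generate $B_0$. At $s=1$ they lie in $B_1$ and include those of $W_1$, so they generate $B_1$. Since $\tau$ is faithful, the equality of distributions gives the isomorphism.
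\end{proof}

\subsection{The matrix models}

\begin{lm}\label{models}
A trace $\chi$ of Haar type has a strong matrix model.
\end{lm}
\begin{proof}
By the theorem of Collins and Male \cite{CM}, Haar unitary matrices are almost surely strongly asymptotically free from deterministic matrices which converge strongly. Hence there are $Z_d\in U(nd)$ such that $(Z_d,e_{ab}\otimes I_d)$ converges strongly to $(Z,e_{ab})$; see also \cite[Theorem 3.1]{Brown}. This defines a unital $*$-homomorphism
$$M_n(C^*(h))\longrightarrow\prod_dM_{nd}(\mathbb C)\Big/\bigoplus_dM_{nd}(\mathbb C).$$
By density of polynomials, every sequence $(A_d)$ representing the image of an element $A$ satisfies $\|A_d\|\to\|A\|$ and $\tr A_d\to\tau_n(A)$. By assumption, $M_n(C^*(h))$ contains a unitary with law $\chi$. By polar decomposition, its image is represented by unitaries $X_d$. They form the required model.
\end{proof}

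This proves the conclusion of the first item of Theorem \ref{general} under the assumption \eqref{hyp}.

\section{Some calculations and sharpness}

From now on we no longer assume \eqref{hyp}.

\subsection{The moments of infinitely divisible measures}

Let $\mu$ be $\boxtimes$-infinitely divisible, with $n|m_1|\leq e^{-20}$. We use the description of such measures by Bercovici and Voiculescu \cite[Section 6]{BV}. If $m_1=0$, then $\mu$ is uniform and \eqref{hyp} is clear. Otherwise, put $f(z)=\sum_{k\geq1}m_kz^k$. The inverse of $f/(1+f)$ near $0$ is $ze^{g(z)}$, where $g$ is analytic in the unit disc and $\operatorname{Re}g\geq0$. Lagrange inversion gives
$$m_k=\frac1k\,[z^{k-1}]\,\frac{e^{-kg(z)}}{(1-z)^2}.$$
Let $a=\operatorname{Re}g(0)$, so that $|m_1|=e^{-a}$ and $a\geq20$. On the circle $|z|=1/(2a)$, Harnack's inequality gives $\operatorname{Re}g\geq a-1$, and $|1-z|^{-2}\leq2$. By Cauchy's estimate,
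$$|m_k|\leq e^{1-a}\big(2ae^{1-a}\big)^{k-1}\qquad(k\geq2).$$
Since $2^{18}\cdot2ae^{1-a}\leq2^{18}\cdot40e^{-19}<1/10$, we find
$$n\varepsilon\leq2^{19}\,n|m_1|\Big(1+\frac e9\Big)\leq3\cdot2^{18}e^{-20}<\frac1{128}.$$
This completes the first item of Theorem \ref{general}. The measure $\nu_t$ is infinitely divisible, and $ne^{-t/2}\leq e^{-20}$ means $t\geq2\log n+40$. The first item of Theorem \ref{main} follows.

\begin{proof}[Proof of Corollary \ref{process}]
Let $(X_d)$ be a strong matrix model of $\phi_T\star\psi$, and let $B$ be the $C^*$-algebra generated by the entries of $X=\Psi_TV$. The unitary Brownian motion is asymptotically free from deterministic matrices \cite{Bia,CDK}. Hence $\big((U_t^{(nd)})_t,X_d,e_{ab}\otimes I_d\big)$ converges to $\big((U_t)_t,X,e_{ab}\big)$, where $(U_t)$ is a free unitary Brownian motion free from $M_n(B)$. By Property \ref{known}, $U_t=\Psi_{T+t}\Psi_T^{-1}$ is such a process.
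\end{proof}

\subsection{An initial trace which stays without a matrix model}

Call a contraction \emph{approximable} if it is a limit in $*$-moments of matrix contractions. A contraction is approximable exactly when the von Neumann algebra it generates is Connes-embeddable.

By \cite{MIP}, there are self-adjoint contractions $a_1,\ldots,a_k$ generating a tracial von Neumann algebra $\cA_0$ which is not embeddable. The algebra $\cA=M_k(\cA_0)$ is generated by one element: take $\operatorname{diag}(a_j+3j)$ as its real part and the matrix of all ones as its imaginary part. After scaling, we get a contraction $x\in\cA$ which is not approximable.

The set of distributions of approximable contractions is closed. Moreover, the $*$-moments of order $q$ of two contractions $x,y$ differ by at most $q\|x-y\|_2$. There is thus $\eta>0$ such that, in any tracial von Neumann algebra containing $\cA$, no contraction $y$ with $\|x-y\|_2\leq\eta$ is approximable. This constant does not depend on $n$.

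We now write $x$ as a mean of $n$ unitaries. The function $r(\theta)=\frac1n\sum_{j=1}^ne^{\ima(2j-n-1)\theta}$ is real and decreases from $1$ to $0$ on $[0,\pi/n]$. Since $\cA$ is finite, $x=v_0|x|$ with $v_0$ unitary. The unitaries
$$v_j=v_0\exp\big(\ima(2j-n-1)\,r^{-1}(|x|)\big),\qquad1\leq j\leq n,$$
have mean $x$. Let $\psi'$ be the law of $V=\operatorname{diag}(v_1,\ldots,v_n)$.

Let $U$ have law $\phi_\mu$ and entries free from $\cA$, and put $W=UV$. Then
$$\Tr W-nm_1x=\sum_j(U_{jj}-m_1)v_j.$$
By Property \ref{known}, the $U_{jj}-m_1$ are centred and orthogonal, with squared $L^2$-norm $(1-|m_1|^2)/n$. By freeness,
$$\Big\|\frac{\Tr W}{nm_1}-x\Big\|_2=\frac{\sqrt{1-|m_1|^2}}{n|m_1|}.$$
Under the assumption of the second item of Theorem \ref{general}, this is at most $\eta$. Let $y$ be the conditional expectation of $x$ onto the von Neumann algebra generated by the entries of $W$. It is a contraction with $\|x-y\|_2\leq\eta$, so this algebra is not embeddable.

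On the other hand, a matrix model would embed this algebra in a tracial ultraproduct of the hyperfinite algebras $L^\infty\otimes M_d(\mathbb C)$, and would make it embeddable. So $\phi_\mu\star\psi'$ has no matrix model. For $\mu=\nu_t$ the assumption reads $e^t-1\leq\eta^2n^2$. This proves the second item of both theorems.

\subsection{An initial trace which leaves a projection}

The trace $\psi''$ is the law of $V=\omega I_n$, where $\omega$ is a self-adjoint unitary of trace zero. With $W=UV$ as above, $\Tr W=(\Tr U)\,\omega$.

By Property \ref{known}, the $*$-cumulants of order $q$ of $\Tr U$ are $n^{2-q}$ times those of $U$. So $\Tr U$ has the same $*$-distribution as $1/n$ times a sum of $n^2$ free copies of $U$. For free centred elements of a tracial algebra, Voiculescu's inequality states that
$$\Big\|\sum_jx_j\Big\|\leq\max_j\|x_j\|+2\Big(\sum_j\|x_j\|_2^2\Big)^{1/2};$$
see \cite[Proposition 7.1]{Jun}. It gives $\|\Tr U-nm_1\|\leq(2+2n)/n\leq3$.

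If $n|m_1|>3$, the real part $y$ of $\Tr W/(nm_1)$ therefore satisfies $\|y-\omega\|<1$. So $y$ is invertible and has spectrum on both sides of $0$. Its positive spectral projection is a nontrivial projection of $C^*(\phi_\mu\star\psi'')$.

The algebra $C^*(h)$ has no such projection. Indeed, $M_n(C^*(h))$ is the reduced free product of $M_n(\mathbb C)$ and $C(\mathbb T)$. By Germain's theorems \cite{Ger}, the $K_0$-group of a reduced free product of two separable nuclear algebras with faithful states is generated by the images of their $K_0$-groups. Here it is thus generated by $[e_{11}]$. Every projection of $C^*(h)$ then has integer trace, and is $0$ or $1$. For $\mu=\nu_t$, the condition $n|m_1|>3$ reads $t<2\log n-2\log3$. This proves the third item of both theorems.

\section{Conclusion}

After time $2\log n+40$, the Brownian motion on $\Un$ started from any trace is a limit of Brownian motions on the groups $U(nd)$, and each of its marginals generates the reduced Brown algebra. The time is optimal up to an additive constant. The examples explain its value. The element $\Tr(\Psi_tV)$ consists of a signal of size $ne^{-t/2}$, coming from the initial condition, and a noise of size $1$. The transport argument shows that, once this signal is small, the isomorphism class of the generated algebra retains nothing of the initial condition.

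We have not tried to optimize the constant $40$, and we give no numerical value for $\eta$. Our estimates do not describe the inside of the window. In particular, we do not know whether the two threshold times, minus $2\log n$, converge as $n\to\infty$, nor whether their difference tends to $0$. The proof also relies on the driving process being free from $M_n(\mathbb C)$. It leaves open the corresponding times for the other gaussian processes on $\Un$.

\end{document}
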